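\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Emax}{\mathcal{E}^{\max}}
\newcommand{\Emin}{\mathcal{E}^{\min}}

\title{The Parallel Speedup of Leader Stochastic Gradient Descent:\\ Logarithmic with an Exact Leader, Linear with a Noisy One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Leader Stochastic Gradient Descent (LSGD), in which $p$ workers run SGD and are pulled toward the worker with the smallest loss. The method does not average the workers during training, and its published guarantees are no better for $p$ workers than for one. We determine how much the additional workers help. (i) With an exact leader, the mean squared gradient after $K$ steps is $O(1/\sqrt{K\log p})$, uniformly in the dimension. This holds for objectives with Lipschitz Hessian that are either convex, or non-convex with gradient noise spread over at least $\log p$ directions. (ii) This rate is tight. On an isotropic quadratic with Gaussian noise, no constant choice of step size and pulling strength gives a better leader, so the worst-case speedup is $\Theta(\log p)$. (iii) When the leader is selected from noisy loss estimates, the rate improves to $O(1/\sqrt{Kp})$, the rate of synchronous mini-batch SGD. Thus selection errors, which earlier analysis counted as a cost, increase the speedup exponentially. The logarithm comes from Gaussian hypercontractivity, which controls how quickly the best of $p$ noisy workers loses its lead.
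\end{abstract}

\section{Introduction}

Training is distributed over $p$ workers in the hope that it will take $p$ times fewer steps. Methods that average have this \emph{linear speedup}. On smooth problems, $K$ steps of SGD reduce the mean squared gradient to $O(1/\sqrt K)$ \cite{GL}, and averaging $p$ gradients per step gives $O(1/\sqrt{Kp})$. Guarantees of the same kind hold when parameters are averaged periodically \cite{Stich} or over a graph \cite{Lian}.

Averaging can fail when workers descend into different minima. For this reason Teng et al.\ \cite{LSGD} replaced the center variable of Elastic Averaging SGD \cite{EASGD} by the currently best worker, called the leader. In their method, LSGD, only the leader broadcasts its parameters. They proved that the error on strongly convex problems is eventually at most $\frac12\eta\kappa\sigma^2$, where $\eta$ is the step size, $\kappa$ the condition number and $\sigma^2$ the gradient variance. This is the bound for a single SGD worker. For leaders selected with errors, their bound has a further term that grows like $\sqrt p$ and does not vanish with $\eta$.

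Later work did not settle whether following a leader reduces noise at all. The bounds for GRAWA \cite{GRAWA}, which weights workers by their gradient norms, have a noise term independent of $p$. The bound for AL-DSGD \cite{ALDSGD} contains a factor $1/p$, but that method also performs gossip averaging, and its pulling coefficient is sent to zero with the horizon. The difficulty is that the leader is a discontinuous function of the very noise that one hopes to cancel, and that pulling toward it changes who leads next.

This paper answers the question. With an exact leader the worst-case speedup is $\Theta(\log p)$. We prove the upper bound on the error for non-Gaussian, state-dependent noise, and the lower bound for a quadratic with condition number one. With a noisy leader the speedup is linear. To our knowledge these are the first bounds for LSGD that improve with the number of workers, and the first lower bound on its error.

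Logarithmic speedups are familiar for comparison-based evolution strategies \cite{TF}. There, selection is the only source of information and the logarithm counts the bits in a comparison. Here the workers have gradients, and the logarithm is the number of leaders whose noise gets averaged. The inequality behind this count is hypercontractivity, used as in Kahn, Kalai and Linial \cite{KKL} and in Chatterjee's work on the instability of Gaussian maximizers \cite{Cha}. We combine it with the Poisson-equation method of stochastic approximation \cite{BMP}. Our lower bound uses a discrete analogue of the balance between drift and local time in rank-based diffusions \cite{BFK}. Our analysis of noisy leaders compares them with a uniformly random worker, the device used in pull-gossip SGD \cite{Jin}.

Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} concludes. All proofs are in the Supplement.

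\section{The LSGD Algorithm}\label{sec:alg}

\subsection{Motivating example}

Let $f(x)=\frac12\|x\|^2$, let the gradient noise be additive, and start all workers at $0$. Suppose that each step moves every worker a fraction $\alpha$ of the way to the leader, whose index at step $m$ is $\iota_m$. Then worker $i$ is at $y_k+\delta^i_k$, where $\delta^1,\dots,\delta^p$ are independent autoregressive noise processes and
\[
y_k=\alpha\sum_{m<k}(1-\eta)^{k-1-m}\,\delta^{\iota_m}_m .
\]
So the point shared by the workers accumulates the noise of the successive leaders. Heuristically, if $n$ different workers lead during the memory time of $\delta^i$, then $n$ independent noises are averaged and the variance falls by a factor $n$. A leader that never changes gives $n=1$, and a random leader can give $n\approx p$. Our results say that an exact leader gives $n\approx\log p$ in the worst case.

\subsection{Updates and leader selection}

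We study the synchronous single-leader iteration of \cite{LSGD}. There are $p\ge3$ workers, started at a common point $x_0\in\RR^d$, and
\begin{equation}\label{eq:lsgd}
x^i_{k+1}=x^i_k-\eta\big(\nabla f(x^i_k)+\xi^i_k+\lambda(x^i_k-z_k)\big),\qquad z_k=x_k^{\iota_k}.
\end{equation}
The step size $\eta>0$ and pulling strength $\lambda\ge0$ are constant. Given the past and $\iota_k$, the noises $\xi^1_k,\dots,\xi^p_k$ are independent, and the law of $\xi^i_k$ depends only on $x^i_k$.

The leader is \emph{exact} if $\iota_k\in\arg\min_i f(x^i_k)$, with ties broken by any non-anticipating rule. Under \emph{stochastic leader selection}, worker $i$ reports a loss estimate with law $\mathcal P_{x^i_k}$. The estimates are independent given the past, and the smallest one wins, with ties broken uniformly.

We state upper bounds for the worst combination of workers and lower bounds for the best worker:
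\[
\Emax_k=\max_{x\in\conv(x^1_k,\dots,x^p_k)}\|\nabla f(x)\|^2,\qquad \Emin_k=\min_i\|\nabla f(x^i_k)\|^2 .
\]

\section{Theoretical Analysis}\label{sec:theory}

\textbf{Assumption 1} The gradient $\nabla f$ is $M$-Lipschitz and $f(x_0)-\inf f\le\Delta$. The noise $\xi$ at any point $x$ has mean zero and covariance $\Sigma(x)$, with $\tr\Sigma(x)\le\sigma^2$ and $\EX\|\xi\|^n\le b_n<\infty$ for all $n$.

\medskip
Throughout, $c$ and $C$ denote positive absolute constants. Constants $C'$ may depend on $p$, $\lambda$ and the constants in the assumptions, but \emph{not on $d$, $\eta$ or $K$}.

\subsection{Convergence Rate with an Exact Leader}\label{sub:upper}

\textbf{Assumption 2} The Hessian is $\rho$-Lipschitz in operator norm, and $\nabla^2f\succeq-\mu I$ with $0\le\mu\le M$. The map $\Sigma$ is $\Lambda$-Lipschitz in nuclear norm, and $\|\Sigma(x)\|\le\varsigma^2$ with $0<\varsigma\le\sigma$.

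\medskip
The Lipschitz condition on $\Sigma$ holds whenever the noise comes from sampling losses with uniformly Lipschitz gradients.

\begin{thm}\label{thm:upper}
Let Assumptions 1 and 2 hold and let the leader be exact. If $\lambda\ge8M\log^2p$ and $\eta\le\min\{1,1/\lambda\}$, then for all $K\ge1$,
\[
\frac1K\sum_{k<K}\EX\,\Emax_k\le\frac{4\Delta}{\eta K}+C\eta\Big(\frac{M\sigma^2}{\log p}+\mu\varsigma^2\Big)+C'\Big(\eta^{9/8}+\frac1K\Big).
\]
\end{thm}

The term $\mu\varsigma^2$ vanishes for convex $f$. For non-convex $f$ it is dominated by the preceding term when $\varsigma^2\le\sigma^2/\log p$, that is, when no direction carries more than a $1/\log p$ share of the noise. For $(M/\kappa)$-strongly convex $f$ we have $f-\min f\le\frac{\kappa}{2M}\|\nabla f\|^2$. The long-run average error is then $C\eta\kappa\sigma^2/\log p+O(\eta^{9/8})$, against $\frac12\eta\kappa\sigma^2$ in \cite{LSGD}.

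The proof does not try to identify the leader. It uses only that the leader is at least as good as a \emph{comparator}, the worker whose noise is smallest in the quadratic form of the Hessian. The comparator ignores the gradient, so its noise has mean zero in the Gaussian limit. By hypercontractivity, its identity is forgotten $\log p$ times faster than the noise itself.

\subsection{A Matching Lower Bound}\label{sub:lower}

Let $r=\lceil\log p\rceil+2$. The \emph{two-scale instance} on $\RR\times\RR^r\times\RR^D$ is
\[
f(x)=\frac M2\|x\|^2,\qquad x_0=\big(\sqrt{2\Delta/M},0,0\big),\qquad
\xi\sim\mathcal N\Big(0,\operatorname{diag}\big(0,\tfrac{\sigma^2}{2r}I_r,\tfrac{\sigma^2}{2D}I_D\big)\Big).
\]
For $D\ge r$ it satisfies Assumptions 1 and 2 with $\rho=\mu=\Lambda=0$ and $\varsigma^2=\sigma^2/(2r)$. Fluctuations in the block $\RR^r$ keep one worker in the lead for a while, and the block $\RR^D$ records that worker's noise.

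\begin{thm}\label{thm:lower}
Run LSGD with an exact leader on the two-scale instance, with $\eta(M+\lambda)\le1$.
\begin{enumerate}
\item[(a)] If $D\ge C(1+\lambda/M)^2\log^3p$ and $k\ge6/(\eta M)$, then
$\EX\min_if(x^i_k)\ge c\,\eta\sigma^2/\log p$. If $\lambda\ge M$, this also holds for the minimum of $f$ over $\conv(x^1_k,\dots,x^p_k)$.
\item[(b)] Let $\lambda\ge M$ and $D\ge CK^2\log^3p$. Let $\hat x=\sum_{k<K}\theta_k\hat x_k$, where $(\theta_k)$ is a deterministic probability vector and $\hat x_k$ is any random point of $\conv(x^1_k,\dots,x^p_k)$. Then
\[
\EX f(\hat x)\ge c\min\Big\{\Delta,\ \frac{\sigma^2}{MK\log p}\Big\}.
\]
\end{enumerate}
\end{thm}

The condition $\eta(M+\lambda)\le1$ is implied by the step size conditions of \cite{LSGD}. Part (b) says that averaging afterwards, over workers and over time, does not recover the lost efficiency. By contrast, mini-batch SGD with step $1/M$ and iterate averaging has error $\sigma^2/(2MKp)$ on this instance. The statements about averages need a lower bound on $\lambda$, since for $\lambda=0$ the workers are independent.

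Together, the two theorems determine the worst-case rate. Fix the constants in Assumptions 1 and 2 so that they admit the two-scale instances and satisfy $\mu\varsigma^2\le M\sigma^2/\log p$. For the exact leader, define
\[
\operatorname{Err}(K,p)=\inf_{\eta(M+\lambda)\le1}\ \sup\ \frac1K\sum_{k<K}\EX\|\nabla f(z_k)\|^2,
\]
where the supremum runs over all instances with these constants, in all dimensions.

\begin{cor}\label{cor:rate}
For every $p\ge3$ and all sufficiently large $K$,
\[
c\sqrt{\frac{M\Delta\sigma^2}{K\log p}}\ \le\ \operatorname{Err}(K,p)\ \le\ C\sqrt{\frac{M\Delta\sigma^2}{K\log p}}.
\]
\end{cor}

\subsection{Stochastic Leader Selection}\label{sub:noisy}

\textbf{Assumption 3} The laws of the loss estimates satisfy, in total variation,
\[
d_{\rm TV}(\mathcal P_x,\mathcal P_{x'})\le B\big(\|x-x'\|+|f(x)-f(x')|\big).
\]
For example, $\mathcal P_x=\mathcal N(f(x),\sigma_f^2)$ satisfies this with $B=1/\sigma_f$, for any $\sigma_f>0$.

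\begin{thm}\label{thm:noisy}
Let Assumptions 1 and 3 hold and use stochastic leader selection. If $\lambda\ge2Mp^2$ and $\eta\le\min\{1,1/\lambda\}$, then for all $K\ge1$,
\[
\frac1K\sum_{k<K}\EX\,\Emax_k\le\frac{8\Delta}{\eta K}+\frac{10\,\eta M\sigma^2}{p}+C'\eta^2 .
\]
For large $K$, the choice $\eta=\sqrt{p\Delta/(M\sigma^2K)}$ gives $18\sqrt{M\Delta\sigma^2/(Kp)}+O(1/K)$.
\end{thm}

Neither convexity nor Assumption 2 is needed. The bound for stochastic leaders in \cite{LSGD} contains a term proportional to $\lambda\sqrt p\,\sigma_f$, which requires $\lambda\to0$. Under Assumption 3 no such term is present.

The contrast with the exact leader appears on a single problem with identical hyperparameters. Take $\lambda=2Mp^2$ and the two-scale instance of Theorem~\ref{thm:lower}(a). The exact leader has long-run error at least $c\eta\sigma^2/\log p$. If Gaussian noise of any fixed size is added to the reported losses, the long-run average error is at most $5\eta\sigma^2/p+O(\eta^2)$.

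\section{Conclusion}\label{sec:con}

Following a leader reduces gradient noise, because changes of leadership average the workers implicitly. With an exact leader the worst-case gain is a factor $\Theta(\log p)$, and with a noisy leader it is a factor of order $p$.

Our results concern constant hyperparameters and a leader that is refreshed at every step. The upper bounds are sharp for long horizons, and we have not optimized the constants $C'$. They use a pull strong enough to keep the workers close together, so they do not address the advantage of a leader when workers lie in different basins. We leave open whether the term $\mu\varsigma^2$ in Theorem~\ref{thm:upper} can be removed.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Theoretical Results}

\subsection{Definitions and Notation}

Write $\ell=\log p>1$ and $\alpha=\eta\lambda$. Let $\mathcal F_k$ be the history up to and including $\iota_k$, and let $\EX_k$ be expectation given $\mathcal F_k$. The symbol $Q$ denotes a nonnegative random variable, possibly different at each occurrence, each of whose moments is bounded by a constant $C'$. Sums, products and conditional expectations of such variables are of the same kind.

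For a centered Gaussian vector $G$, possibly degenerate, the Ornstein--Uhlenbeck semigroup is
\[
P_s\varphi(\zeta)=\EX\,\varphi\big(e^{-s}\zeta+\sqrt{1-e^{-2s}}\,G\big).
\]

\subsection{Technical Preliminaries}

We use four standard facts.
\begin{description}
\item[(F1)] With norms taken under the law of $G$, we have $\|P_s\varphi\|_{L^2}\le\|\varphi\|_{L^{1+e^{-2s}}}$ \cite{Nelson}. If $\EX\varphi(G)=0$, then $\|P_s\varphi\|_{L^2}\le e^{-s}\|\varphi\|_{L^2}$.
\item[(F2)] Martingale differences $d_j$ in a Hilbert space satisfy $\|\sum_jd_j\|_{L^n}^2\le(n-1)^2\sum_j\|d_j\|_{L^n}^2$ for $n\ge2$. This is \cite{Burk} combined with Minkowski's inequality.
\item[(F3)] If $G^1,\dots,G^p\sim\mathcal N(0,S)$ and $\|S\|\le s$, then
\[
\EX\max_i\|G^i\|^2\le\EX\Big[4s\log\sum_ie^{\|G^i\|^2/(4s)}\Big]\le2\tr S+4s\ell .
\]
This follows from Jensen's inequality and $\EX e^{\|G^i\|^2/(4s)}\le e^{\tr S/(2s)}$.
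\item[(F4)] Let each of $Z_1,\dots,Z_{p^2}$ be a sum of $D\ge\ell$ independent products of two centered, jointly Gaussian variables of variance at most $v/D$. Then $\EX\max_j|Z_j-\EX Z_j|\le Cv\sqrt{\ell/D}$, by Bernstein's inequality \cite[Chapter 2]{Ver} and a union bound.
\end{description}

The first lemma separates the common motion of the workers from their noise. It holds for every leader rule. Put $y_0=x_0$, $\zeta^i_0=\varepsilon^i_0=0$, $g_k=\nabla f(y_k)$, and
\begin{gather*}
y_{k+1}=y_k-\eta g_k+\alpha(z_k-y_k),\\
\zeta^i_{k+1}=(1-\alpha)\zeta^i_k-\sqrt\eta\,\xi^i_k,\qquad
\varepsilon^i_{k+1}=(1-\alpha)\varepsilon^i_k-\sqrt\eta\,\big(\nabla f(x^i_k)-g_k\big).
\end{gather*}
Note that $y_{k+1}$ is $\mathcal F_k$-measurable. Let $R_k=\max_i\|\zeta^i_k\|$ and $e_k=\max_i\|\varepsilon^i_k\|$.

\begin{lma}\label{lem:dec}
Let Assumption 1 hold, with $\lambda\ge2M$ and $\alpha\le1$. Then $x^i_k=y_k+\sqrt\eta(\zeta^i_k+\varepsilon^i_k)$, $R_k+e_k\le Q$, and
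$\lambda^2\sum_{k<K}e_k^2\le4M^2\sum_{k<K}R_k^2$.
\end{lma}
\begin{proof}
The identity follows from \eqref{eq:lsgd} by induction. By (F2) and $\eta\sum_j(1-\alpha)^{2j}\le1/\lambda$, we have $R_k\le Q$. Next,
\[
e_{k+1}\le(1-\alpha)e_k+\eta M(R_k+e_k)\le(1-\alpha/2)e_k+\eta MR_k .
\]
So $(e_k)$ is bounded by the convolution of $(R_k)$ with a nonnegative kernel of mass at most $2M/\lambda$. The remaining claims follow from Minkowski's inequality.
\end{proof}

\subsection{Proofs from Section~\ref{sub:upper}}

The hypotheses of Theorem~\ref{thm:upper} are in force. Let $\zeta=(\zeta^1,\dots,\zeta^p)$. Call a function $\varphi(\zeta,y)$, with values in $\RR$ or $\RR^d$, \emph{tame} if it is three times continuously differentiable in $\zeta$ and, for some $n$,
\[
\|D_\zeta^j\varphi\|\le C'(1+\|\zeta\|)^n\quad(0\le j\le3),\qquad
\|\varphi(\zeta,y)-\varphi(\zeta,y')\|\le C'_a(1+\|\zeta\|)^n\|y-y'\|^a
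\]
for every $a\in(0,1)$. Derivatives are measured in operator norm, and $n$ does not depend on $d,\eta,K$. Sums and products of tame functions are tame, as is the image of a tame vector under $\nabla^2f(y)$.

Let $G_y=(G^1,\dots,G^p)$ have independent $\mathcal N(0,\Sigma(y)/(2\lambda))$ components. Let $P^y_s$ be its semigroup, acting on $\varphi(\cdot,y)$. Define
\[
\bar\varphi(y)=\EX\varphi(G_y,y),\qquad
\mathcal T\varphi(\zeta,y)=\int_0^\infty\big(P^y_s\varphi(\zeta)-\bar\varphi(y)\big)\,ds .
\]

\begin{lma}[Poisson equation]\label{lem:poisson}
If $\varphi$ is tame, then so is $W=\mathcal T\varphi$, and
\[
\EX_kW(\zeta_{k+1},y_{k+1})-W(\zeta_k,y_k)=-\alpha\big(\varphi(\zeta_k,y_k)-\bar\varphi(y_k)\big)+\mathcal R_k,
\]
where $\|\mathcal R_k\|\le Q\big(\eta^{9/8}+(\eta\|g_k\|)^{3/4}\big)$.
\end{lma}
\begin{proof}
Write $\Pi$ for any bound of the form $C'(1+\|\zeta\|)^n$. The moments of $\|G_y\|$ are bounded in terms of $\sigma^2/\lambda$. For $j=1,2,3$ we have $D^jP^y_s\varphi=e^{-js}P^y_sD^j\varphi$. Also $e^{-s}\zeta+\sqrt{1-e^{-2s}}G_y$ lies within $e^{-s}(\|\zeta\|+\|G_y\|)$ of $G_y$, so $\|P^y_s\varphi-\bar\varphi(y)\|\le\Pi e^{-s}$. Integrating in $s$ gives the growth bounds for $W$ and its derivatives.

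For the dependence on $y$, we use that every symmetric matrix $S$ satisfies
\begin{equation}\label{eq:trace}
\Big\|\sum_i\tr(S\,D^2_{\zeta^i}\varphi)\Big\|\le p\,\|S\|_*\,\|D_\zeta^2\varphi\|,
\end{equation}
with the trace taken componentwise. Replace $G_y$ by $\sqrt{1-t}\,G_y+\sqrt t\,G_{y'}$, with independent summands, and differentiate in $t$. Gaussian integration by parts and \eqref{eq:trace} show that changing $G_y$ to $G_{y'}$ changes $P_s\varphi$ by at most $\Pi\min\{1,\|y-y'\|\}$, uniformly in $s\in[0,\infty]$. Fix $a<a'<1$. The integrands defining $W(\zeta,y)$ and $W(\zeta,y')$ then differ by at most
\[
\Pi\min\{e^{-s},\|y-y'\|^{a'}\}\le\Pi\,e^{-(1-a/a')s}\|y-y'\|^a .
\]
Hence $W$ is tame.

Let $\mathcal L_y=-\zeta\cdot D_\zeta+\frac1{2\lambda}\sum_i\tr(\Sigma(y)D^2_{\zeta^i})$. Since $\partial_sP^y_s\varphi=\mathcal L_yP^y_s\varphi$, we have $\mathcal L_yW=-(\varphi-\bar\varphi)$. Expand $W(\cdot,y_k)$ to second order in the increment $-\alpha\zeta_k-\sqrt\eta\,\xi_k$, whose norm is at most $\sqrt\eta Q$. The noises are centered and independent, so
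\[
\EX_kW(\zeta_{k+1},y_k)-W(\zeta_k,y_k)=-\alpha\,\zeta_k\cdot D_\zeta W+\frac\eta2\sum_i\tr\big(\Sigma(x^i_k)D^2_{\zeta^i}W\big)
\]
up to an error $\eta^{3/2}Q$. By \eqref{eq:trace} and $\|x^i_k-y_k\|\le\sqrt\eta Q$, the right side equals $\alpha\mathcal L_{y_k}W$ up to $\eta^{3/2}Q$. Finally, replacing $W(\zeta_{k+1},y_k)$ by $W(\zeta_{k+1},y_{k+1})$ costs $Q\|y_{k+1}-y_k\|^{3/4}$, and $\|y_{k+1}-y_k\|\le\eta\|g_k\|+\eta^{3/2}Q$.
\end{proof}

We now define a smoothed comparator. Let $H=\nabla^2f(y)$ and $\beta=\lambda\ell^2/(M\sigma^2)$, and set
\[
q_i=\tfrac12\ip{H\zeta^i}{\zeta^i},\qquad
\pi_i=\frac{e^{-\beta q_i}}{\sum_je^{-\beta q_j}},\qquad
F=\sum_i\pi_i\zeta^i,\qquad U=\mathcal TF .
\]
The softmax map has bounded derivatives of all orders, so $F$ and $U$ are tame. Since $F$ is odd in $\zeta$, we have $\bar F=0$ and $U(0,y)=0$. The entropy of $\pi$ is at most $\ell$, so
\begin{equation}\label{eq:soft}
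\sum_i\pi_iq_i\le q_{\min}+\frac\ell\beta=q_{\min}+\frac{M\sigma^2}{\lambda\ell},\qquad\text{where }q_{\min}=\min_iq_i\le\tfrac M2\|\zeta^1\|^2 .
\end{equation}

The next lemma is the source of the logarithm.

\begin{lma}[Noise sensitivity]\label{lem:ns}
Fix $y$ and a matrix $A\succeq0$. Write $\|v\|_A^2=\ip{Av}{v}$ and $\Theta^2=\EX\sum_i\pi_i(G_y)\|G^i\|_A^2$. Then
$\EX\|U(G_y,y)\|_A^2\le16\,\Theta^2/\ell^2$.
\end{lma}
\begin{proof}
For vector-valued functions, $\|\cdot\|_{L^2}$ refers to $\|\cdot\|_A$. Let $F_i=\pi_i\zeta^i$. This function is odd in $\zeta^i$ and even in each other $\zeta^j$, and $P_s$ preserves these parities. So the functions $P_sF_i$ are orthogonal, and by symmetry $\|P_sF\|_{L^2}^2=p\|P_sF_1\|_{L^2}^2$.

Let $\phi=\pi_1\|\zeta^1\|_A$, so that $\|P_sF_1\|_A\le P_s\phi$ pointwise. By symmetry and Jensen's inequality, $\|\phi\|_{L^1}\le\Theta/p$. Since $\pi_1^2\le\pi_1$, also $\|\phi\|_{L^2}\le\Theta/\sqrt p$. Put $t=\tanh s$, so that $(1+e^{-2s})^{-1}=t+(1-t)/2$. By (F1) and H\"older's inequality,
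\[
\|P_sF\|_{L^2}\le\sqrt p\,\|\phi\|_{L^1}^t\|\phi\|_{L^2}^{1-t}\le\Theta\,p^{-t/2}.
\]
For $s\le1$ we have $\tanh s\ge3s/4$. For $s\ge1$, (F1) gives $\|P_sF\|_{L^2}\le e^{-(s-1)}\|P_1F\|_{L^2}$. Therefore
\[
\|U\|_{L^2}\le\int_0^\infty\|P_sF\|_{L^2}\,ds\le\Theta\Big(\frac8{3\ell}+e^{-3\ell/8}\Big)\le\frac{4\Theta}\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We omit the index $k$ and evaluate $H,q_i,\pi_i,F,U$ at $(\zeta_k,y_k)$. Call a term \emph{negligible} if, for every fixed $\epsilon>0$, it is at most $\epsilon\eta\|g\|^2+\eta^{17/8}Q$. By Young's inequality, the terms
\[
Q\eta^{13/8}\|g\|,\qquad Q\eta^{5/4}\|g\|^{7/4},\qquad Q\eta^{7/4}\|g\|^{3/4}
\]
are negligible: they leave remainders $\eta^{9/4}Q$, $\eta^3Q$ and $\eta^{11/5}Q$. Hence $Q\sqrt\eta\|g\|\|\mathcal R\|$ and $Q\eta\|\mathcal R\|$ are negligible for any remainder $\mathcal R$ from Lemma~\ref{lem:poisson}. We write $\lesssim$ for inequality up to negligible terms.

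\emph{Step 1: the leader is at least as good as the comparator.} By Taylor's theorem,
\[
\big|f(x^i)-f(y)-\ip g{x^i-y}-\eta q_i\big|\le\eta M(Re+e^2/2)+\eta^{3/2}Q .
\]
Insert this into $f(z)\le\sum_i\pi_if(x^i)$ and use \eqref{eq:soft}. This gives
\[
\ip g{z-y}\le\sqrt\eta\ip gF+\sqrt\eta\|g\|e+\eta\big[q_{\min}-q_\iota+\ell/\beta+M(2Re+e^2)\big]+\eta^{3/2}Q .
\]
Smoothness gives $f(y_{k+1})-f(y)\le-\eta(1-M\eta)\|g\|^2+\alpha\ip g{z-y}+\eta^3Q$, and $M\eta\le1/8$. Thus
\begin{multline}\label{eq:s1}
f(y_{k+1})-f(y)\lesssim-\tfrac78\eta\|g\|^2+\alpha\sqrt\eta\ip gF+\eta^{3/2}\lambda\|g\|e\\
+\eta^2\lambda\big[q_{\min}-q_\iota+\ell/\beta+M(2Re+e^2)\big].
\end{multline}

\emph{Step 2: cancelling $\ip gF$.} Let $\Psi_k=\sqrt\eta\ip{g_k}{U(\zeta_k,y_k)}$ and $U^+=\EX_kU(\zeta_{k+1},y_{k+1})$. Then $\|U^+\|\le Q$, and $U^+=U-\alpha F+\mathcal R$ by Lemma~\ref{lem:poisson}. Moreover,
\[
g_{k+1}-g=\alpha H(z-y)+w,\qquad\|w\|\le M\eta\|g\|+\eta^3Q .
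\]
Substitute these into $\EX_k\Psi_{k+1}-\Psi_k=\sqrt\eta\ip g{U^+-U}+\sqrt\eta\ip{g_{k+1}-g}{U^+}$. Replacing $U^+$ by $U$ in the second term has negligible cost. We obtain
\begin{equation}\label{eq:s2}
\EX_k\Psi_{k+1}-\Psi_k\lesssim-\alpha\sqrt\eta\ip gF+\eta^2\lambda\ip{H\zeta^\iota}U+\eta^2\lambda Me\|U\|+\eta^{3/2}M\|g\|\|U\| .
\end{equation}

\emph{Step 3: removing the leader's index.} Let $A=H+2\mu I$. Every eigenvalue $h$ of $H$ satisfies $|h|\le h+2\mu$. So
\[
\ip{H\zeta^\iota}U\le\frac1{2\ell}\|\zeta^\iota\|_A^2+\frac\ell2\|U\|_A^2\le\frac{q_\iota+\mu R^2}\ell+\frac\ell2\|U\|_A^2 .
\]
Since $q_\iota\ge q_{\min}$ and $\ell\ge1$, it follows that
\begin{equation}\label{eq:s3}
q_{\min}-q_\iota+\ip{H\zeta^\iota}U\le\frac{q_{\min}+\mu R^2}\ell+\frac\ell2\|U\|_A^2 .
\end{equation}
The right side does not involve $\iota$. Define the tame functions
\begin{align*}
\psi&=\frac{2\varsigma^2}\lambda\log\sum_ie^{\lambda\|\zeta^i\|^2/(2\varsigma^2)}\ \ge R^2,\\
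\varphi_0&=\frac\lambda\ell\Big(\frac M2\|\zeta^1\|^2+\mu\psi\Big)+\frac{\lambda\ell}2\|U\|_A^2+\frac{M\sigma^2}\ell+3M^2\|U\|^2 .
\end{align*}
Let $\Phi_k=f(y_k)+\Psi_k$. Add \eqref{eq:s1} and \eqref{eq:s2}, and use \eqref{eq:s3}, \eqref{eq:soft} and
\begin{align*}
\eta^{3/2}\|g\|(\lambda e+M\|U\|)&\le\tfrac14\eta\|g\|^2+2\eta^2(\lambda^2e^2+M^2\|U\|^2),\\
\lambda M(2Re+e^2+e\|U\|)&\le M^2R^2+3\lambda^2e^2+M^2\|U\|^2,\\
\tfrac\eta4\Emax_k&\le\tfrac\eta2\|g\|^2+\eta^2M^2(R^2+e^2).
\end{align*}
The result is
\begin{equation}\label{eq:s4}
\tfrac\eta4\Emax_k+\EX_k\Phi_{k+1}-\Phi_k\lesssim-\tfrac18\eta\|g\|^2+\eta^2\big(\varphi_0+2M^2R^2+6\lambda^2e^2\big).
\end{equation}

\emph{Step 4: averaging.} By Lemma~\ref{lem:dec}, the sum over $k<K$ of the last bracket is at most $\sum_{k<K}\varphi(\zeta_k,y_k)$, where $\varphi=\varphi_0+26M^2\psi$. Apply Lemma~\ref{lem:poisson} to $\varphi$ and telescope:
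\begin{equation}\label{eq:s5}
\eta^2\sum_{k<K}\EX\big[\varphi(\zeta_k,y_k)-\bar\varphi(y_k)\big]\le C'\eta+\frac1\lambda\sum_{k<K}\EX\,\eta|\mathcal R_k| .
\end{equation}
The summands on the right are negligible.

It remains to bound $\bar\varphi$. By (F3), $\lambda\bar\psi\le\sigma^2+2\varsigma^2\ell$. For $A=H+2\mu I$ we have $\|\zeta^i\|_A^2=2q_i+2\mu\|\zeta^i\|^2$, so \eqref{eq:soft} gives
\[
\lambda\Theta^2\le\tfrac12M\sigma^2+2M\sigma^2/\ell+2\mu\lambda\bar\psi\le5M\sigma^2+4\mu\varsigma^2\ell .
\]
For $A=I$ we have $\Theta^2\le\bar\psi$. Also $M^2\bar\psi\le3M^2\sigma^2\ell/\lambda\le M\sigma^2/\ell$, because $\lambda\ge8M\ell^2$. Two applications of Lemma~\ref{lem:ns} now give
\[
\bar\varphi(y)\le C\big(M\sigma^2/\ell+\mu\varsigma^2\big)\quad\text{for all }y .
\]

Finally, $\Phi_0=f(x_0)$. Since $f(y)-\inf f\ge\|\nabla f(y)\|^2/(2M)$, we have $\Phi_K\ge\inf f-\eta Q$. Sum \eqref{eq:s4} and use \eqref{eq:s5}, with $\epsilon$ small enough that $-\frac18\eta\|g\|^2$ absorbs the gradient parts of all negligible terms. Then
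\[
\frac\eta4\sum_{k<K}\EX\,\Emax_k\le\Delta+C'\eta+CK\eta^2\big(M\sigma^2/\ell+\mu\varsigma^2\big)+C'K\eta^{17/8}.
\]
Dividing by $\eta K/4$ proves the theorem.
\end{proof}

\subsection{Proofs from Section~\ref{sub:lower}}

Replacing $(f,\xi,\eta,\lambda)$ by $(f/M,\xi/M,\eta M,\lambda/M)$, we may assume $M=1$. The first coordinate of every worker equals $(1-\eta)^k\sqrt{2\Delta}$ and does not affect the leader. We delete it until further notice, so the workers start at $0$. Put
\[
a=\eta+\alpha\le1,\qquad V=\frac{\eta^2\sigma^2}a=\frac{\eta\sigma^2}{1+\lambda},\qquad N=\lceil1/\eta\rceil .
\]
Then $x^i_m=y_m+\delta^i_m$, where $y_0=\delta^i_0=0$ and
\[
\delta^i_{m+1}=(1-a)\delta^i_m-\eta\xi^i_m,\qquad y_{m+1}=(1-\eta)y_m+\alpha\delta^{\iota_m}_m .
\]
Define the increments
\[
\nu^i_{m,j}=\delta^i_{m+j}-(1-a)^j\delta^i_m,\qquad u_{m,j}=y_{m+j}-(1-\eta)^jy_m .
\]
The $\nu^i_{m,j}$ are independent of $\mathcal F_m$ and of each other. They are centered Gaussian with covariance $\chi_jV\Sigma/\sigma^2$, where $\chi_j=a\sum_{l<j}(1-a)^{2l}$ satisfies
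\begin{equation}\label{eq:chi}
\tfrac13\min\{1,aj\}\le\chi_j\le\min\{1,aj\}.
\end{equation}
By (F3), $r\ge\ell$ and Minkowski's inequality,
\begin{equation}\label{eq:mom}
\EX\max_i\|\nu^i_{m,j}\|^2\le4ajV,\qquad\EX\max_i\|\delta^i_m\|^2\le4V,\qquad\EX\|u_{m,j}\|^2\le4(aj)^2V .
\end{equation}
Since $\|z_m\|\le\|x^1_m\|$, we have $\EX\|x^1_{m+1}\|^2\le(1-\eta)^2\EX\|x^1_m\|^2+\eta^2\sigma^2$. Hence $\EX\|x^1_m\|^2\le\eta\sigma^2$ and $\EX\|y_m\|^2\le4(1+\lambda)V$.

The leader minimizes the score
\[
s^i_m=f(x^i_m)-f(y_m)=\ip{y_m}{\delta^i_m}+\tfrac12\|\delta^i_m\|^2 .
\]
Let $s_m=\min_is^i_m$. The bounds above give $\EX|s_m|\le6(1+\lambda)V$. Since $y_{m+1}=(1-a)y_m+\alpha z_m+\eta\cdot0$, convexity gives $f(y_{m+1})\le f(y_m)+\alpha s_m$. So, if $\lambda\ge1$, every interval $I$ of time indices satisfies
\begin{equation}\label{eq:budget}
\sum_{m\in I}\EX(-s_m)\le\frac{2(1+\lambda)V}\alpha\le4NV .
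\end{equation}

The next lemma shows that leaders persist. A change of leader tends to lower the minimal score, and \eqref{eq:budget} limits how often this can happen.

\begin{lma}[Persistence]\label{lem:persist}
There is an absolute constant $c_0\in(0,1/4)$ with the following property. Let $\lambda\ge1$ and $0\le aj\le c_0/r$, and let $I$ consist of $N$ consecutive integers, all at least $N$. Then $\sum_{m\in I}\Pr(\iota_{m+j}=\iota_m)\ge N/2$.
\end{lma}
\begin{proof}
Assume $j\ge1$. Put $t=aj$ and $\gamma=(1-\eta)^j(1-a)^j\in[1-2t,1]$. For $m\in I$, write $\iota=\iota_m$, $\nu^i=\nu^i_{m,j}$ and $v^i=(1-\eta)^jy_m+(1-a)^j\delta^i_m$. Expanding the score gives $s^i_{m+j}=S_i+E_i$, where
\begin{gather*}
S_i=\gamma s^i_m+X_i,\qquad X_i=\ip{v^i}{\nu^i},\\
E_i=\ip{u_{m,j}}{\delta^i_{m+j}}+\tfrac12\big((1-a)^{2j}-\gamma\big)\|\delta^i_m\|^2+\tfrac12\|\nu^i\|^2 .
\end{gather*}
By \eqref{eq:mom}, $\EX\max_i|E_i|\le10tV$. Given $\mathcal F_m$, the $X_i$ are independent centered Gaussians.

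\emph{Step 1: the gain from changing leader is small.} Let $\Gamma_m=S_\iota-\min_iS_i\ge0$. Since $\EX X_\iota=0$,
\[
\EX\Gamma_m\le(\EX s_m-\EX s_{m+j})+(1-\gamma)\EX(-s_m)+10tV .
\]
Summed over $I$, the first term telescopes to at most $12j(1+\lambda)V=12tV/\eta$. Using \eqref{eq:budget} for the second term, we get
\begin{equation}\label{eq:gain}
\sum_{m\in I}\EX\Gamma_m\le30NtV .
\end{equation}

\emph{Step 2: the leader's score fluctuates.} Let $\tau^2$ be the variance of $X_\iota$ given $\mathcal F_m$. We claim that, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:tau}
\Pr(\tau\ge\tau_0)\ge0.9,\qquad\text{where }\tau_0=c_1V\sqrt{t/r}.
\end{equation}
Let $\tilde v^i$ be the $\RR^r$-block of $v^i$. By \eqref{eq:chi}, $\tau^2\ge tV\|\tilde v^\iota\|^2/(6r)$, so it suffices to bound $\min_i\|\tilde v^i\|$ from below.

Put $\epsilon=10^{-7}$, require $c_0\le\epsilon$, and let $l=\lceil\epsilon/a\rceil$. Then $\epsilon\le al\le2\epsilon$ and $l\le N\le m$. We have
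\[
v^i=w^i+(1-a)^j\nu^i_{m-l,l}+(1-\eta)^ju_{m-l,l}
\]
with $w^i$ measurable with respect to $\mathcal F_{m-l}$. In the block $\RR^r$, the middle term has independent coordinates of common variance at least $\epsilon V/(16r)$.

For $Z\sim\mathcal N(w,I_r)$ with any $w$, we have $\EX e^{-\theta\|Z\|^2}\le(1+2\theta)^{-r/2}$. Taking $\theta=49.5$ gives $\Pr(\|Z\|\le\sqrt r/10)\le6^{-r}$. Since $p\,6^{-r}\le1/36$, with probability at least $35/36$ the sum of the first two terms has $\RR^r$-block of norm at least $\sqrt{\epsilon V}/40$, for all $i$ simultaneously. By \eqref{eq:mom} and Markov's inequality, the third term has norm at most $\sqrt{\epsilon V}/80$ with probability at least $19/20$. So $\min_i\|\tilde v^i\|\ge\sqrt{\epsilon V}/80$ with probability at least $0.9$, which proves \eqref{eq:tau}.

\emph{Step 3: the leader usually stays.} For a standard normal $Z$ and any real $b$,
\[
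\Pr(Z>b-1)\le\tfrac16+120\,\EX(Z-b)_+ .
\]
Indeed, $\Pr(Z>1)<1/6$ covers $b\ge2$, and $\EX(Z-2)_+>1/120$ covers $b<2$.

Let $T=\min_{i\ne\iota}S_i-\gamma s_m$, so that $\Gamma_m=(X_\iota-T)_+$. Condition on $\mathcal F_m$ and $(\nu^i)_{i\ne\iota}$, and apply the inequality with $Z=X_\iota/\tau$ and $b=T/\tau$. This gives
\[
\Pr(\tau\ge\tau_0,\ X_\iota>T-\tau)\le\tfrac16+120\,\EX\Gamma_m/\tau_0 .
\]
If $\tau\ge\tau_0$, $X_\iota\le T-\tau$ and $2\max_i|E_i|<\tau_0$, then $\iota$ is the unique leader at time $m+j$. Hence, by \eqref{eq:gain} and \eqref{eq:tau},
\[
\frac1N\sum_{m\in I}\Pr(\iota_{m+j}\ne\iota_m)\le0.1+\frac16+\frac{3620\,tV}{\tau_0}\le0.27+\frac{3620}{c_1}\sqrt{tr},
\]
where $tr\le c_0$. This is at most $1/2$ when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider any $\hat x=\sum_k\theta_k\hat x_k$ of the form in (b). In part (a), $\theta$ is a point mass and $\hat x$ is the minimizing point. We can write $\hat x=\sum_{m,i}w_{m,i}\delta^i_m$, where
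\[
w_{m,i}=\theta_m\cdot(\text{weight of worker $i$ in }\hat x_m)+\alpha\omega_m\mathbf 1\{\iota_m=i\},\qquad
\omega_m=\sum_{k>m}\theta_k(1-\eta)^{k-1-m}.
\]
The $w_{m,i}$ are random and nonnegative. The sums $\sum_iw_{m,i}=\theta_m+\alpha\omega_m$ are deterministic, and their total is at most $1+\lambda$.

The inner product of the $\RR^D$-blocks of $\delta^i_m$ and $\delta^{i'}_{m'}$ has mean $\mathbf 1\{i=i'\}\mathcal K_{m,m'}$, where
\[
\mathcal K_{m,m'}=\tfrac12V(1-a)^{|m-m'|}\chi_{\min(m,m')}\ge0 .
\]
For each pair $(m,m')$, apply (F4) to the maximal deviation over $i,i'$. This requires no independence between the weights and the noise, and it yields
\begin{equation}\label{eq:gram}
\EX\|\hat x\|^2\ge\mathcal M-C(1+\lambda)^2V\sqrt{\ell/D},\qquad
\mathcal M=\EX\sum_{m,m',i}w_{m,i}w_{m',i}\mathcal K_{m,m'} .
\end{equation}

Suppose first that $\lambda<1$ and $\hat x$ is a single worker at time $k\ge1/\eta$. Then $\mathcal M\ge\mathcal K_{k,k}\ge V/6$ and $V\ge\eta\sigma^2/2$, which proves (a) in this case.

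Now let $\lambda\ge1$, so that $\eta\le1/2$ and $\alpha\ge a/2$. Put $J=\lfloor c_0/(ar)\rfloor+1$. Then $J\le N$ and $aJ\ge c_0/r$, and Lemma~\ref{lem:persist} applies to all $0\le j<J$. For $k\ge3N$ let $I_k=\{k-2N,\dots,k-N-1\}$, and define
\[
\tilde\omega_m=\sum_{k\ge3N:\ m\in I_k}\theta_k,\qquad\theta_*=\sum_{k\ge3N}\theta_k,\qquad p_{m,j}=\Pr(\iota_{m+j}=\iota_m).
\]
Since $(1-\eta)^{2N}\ge1/64$, both $\omega_m$ and $\omega_{m+j}$ are at least $\tilde\omega_m/64$ for $j<J$. Also $\mathcal K_{m,m+j}\ge V/12$ for $m\ge N$ and $j<J$. Let $L$ be an upper bound on the size of the support of $\tilde\omega$. Dropping nonnegative terms, then using Cauchy--Schwarz and Lemma~\ref{lem:persist}, we find
\begin{align*}
\mathcal M&\ge c\alpha^2V\sum_{j<J}\sum_m\tilde\omega_m^2p_{m,j}
\ge\frac{c\alpha^2V}L\sum_{j<J}\Big(\sum_m\tilde\omega_mp_{m,j}\Big)^2\\
&\ge\frac{c\alpha^2VJN^2\theta_*^2}{4L}\ge\frac{c\,c_0\,\sigma^2\theta_*^2}{16\,rL}.
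\end{align*}

In (a) we have $k\ge6/\eta\ge3N$, so $\theta_*=1$ and we may take $L=N\le2/\eta$. Thus $\mathcal M\ge c\eta\sigma^2/\ell$. The error term in \eqref{eq:gram} equals $C(1+\lambda)\eta\sigma^2\sqrt{\ell/D}$, which is at most half of this bound under the hypothesis on $D$.

In (b) take $L=K$. If $\theta_*\ge1/2$, then $\mathcal M\ge c\sigma^2/(K\ell)$. The error term is at most $C\sigma^2\sqrt{\ell/D}$, again at most half of this bound. If $\theta_*<1/2$, the deleted first coordinate of $\hat x$ is at least $\frac12(1-\eta)^{3N}\sqrt{2\Delta}\ge c\sqrt\Delta$, so $f(\hat x)\ge c\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For the upper bound, apply Theorem~\ref{thm:upper} with $\lambda=8M\ell^2$ and $\eta=\sqrt{\Delta\ell/(M\sigma^2K)}$. The last term is $O(K^{-9/16})$, uniformly over the class.

For the lower bound, normalize $M=1$ and take the two-scale instance with $D=\lceil CK^2\ell^3\rceil$. Its first coordinate gives
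\[
\frac1K\sum_{k<K}\Emin_k\ge\frac{2\Delta}K\sum_{k<K}(1-\eta)^{2k}\ge c\Delta\min\Big\{1,\frac1{\eta K}\Big\}.
\]
If $K\le12/\eta$, this is at least $c\Delta$, which exceeds the claimed bound for large $K$. Otherwise $K\ge1/\eta\ge1+\lambda$, so Theorem~\ref{thm:lower}(a) applies to at least $K/3$ of the indices $k<K$. The expected average is then at least $c\max\{\Delta/(\eta K),\eta\sigma^2/\ell\}\ge c\sqrt{\Delta\sigma^2/(K\ell)}$.
\end{proof}

\subsection{Proofs from Section~\ref{sub:noisy}}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Let $\bar x$, $\bar g$ and $\bar\xi$ be the averages of $x^i$, $\nabla f(x^i)$ and $\xi^i$ at step $k$. In this proof, $g=\nabla f(\bar x)$, $d^i=x^i-\bar x$ and $\varrho=\max_i\|d^i\|$. Writing $+$ for the next step,
\[
\bar x_+=\bar x-\eta\bar g-\eta\bar\xi+\alpha d^\iota,\qquad
d^i_+=(1-\alpha)d^i-\eta(\nabla f(x^i)-\bar g)-\eta(\xi^i-\bar\xi).
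\]
We have $\sum_i\|\nabla f(x^i)-\bar g\|^2\le M^2\sum_i\|d^i\|^2$ and $(1-\alpha+\eta M)^2\le1-\alpha/2$. So the second recursion gives
$\EX\sum_i\|d^i_+\|^2\le(1-\alpha/2)\EX\sum_i\|d^i\|^2+p\eta^2\sigma^2$. Hence
\begin{equation}\label{eq:cons}
\EX\varrho^2\le\frac{2p\eta\sigma^2}\lambda\le\frac{\eta\sigma^2}{Mp}.
\end{equation}
Lemma~\ref{lem:dec} also gives $\varrho\le\sqrt\eta Q$.

Let $\pi$ now denote the law of $\iota$ given the history before the loss estimates are drawn. If all estimates had law $\mathcal P_{\bar x}$, then $\iota$ would be uniform. By Assumption 3 and smoothness,
\[
d_{\rm TV}(\pi,\text{uniform})\le\min\big\{1,\ pB\big(\varrho+\|g\|\varrho+\tfrac M2\varrho^2\big)\big\}\le C'\big(\varrho+(\|g\|\varrho)^{1/3}\big).
\]
The last step uses $\min\{1,u+v+w\}\le u+v^{1/3}+w^{1/2}$ for $u,v,w\ge0$. Since $\sum_id^i=0$, we have $\|\sum_i\pi_id^i\|\le2\varrho\,d_{\rm TV}(\pi,\text{uniform})$. By Young's inequality,
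\[
\alpha\Big\langle g,\sum_i\pi_id^i\Big\rangle\le C'\eta\big(\|g\|\varrho^2+(\|g\|\varrho)^{4/3}\big)\le\frac\eta4\|g\|^2+C'\eta\varrho^4 .
\]
Smoothness and $\EX_k\|\bar\xi\|^2\le\sigma^2/p$ now give
\[
\EX f(\bar x_+)\le\EX\Big[f(\bar x)-\eta\ip g{\bar g}+\frac\eta4\|g\|^2+M\eta^2\|\bar g\|^2+M\alpha^2\varrho^2+C'\eta\varrho^4\Big]+\frac{M\eta^2\sigma^2}{2p}.
\]
Use $2\ip g{\bar g}\ge\|g\|^2+\|\bar g\|^2-M^2\varrho^2$, together with $M\eta\le1/2$, \eqref{eq:cons} and $\varrho\le\sqrt\eta Q$. Then
\[
\EX f(\bar x_+)\le\EX f(\bar x)-\frac\eta4\EX\|g\|^2+\frac{M\eta^2\sigma^2}p+C'\eta^3 .
\]
Summing over $k$ gives
\[
\frac1K\sum_{k<K}\EX\|\nabla f(\bar x_k)\|^2\le\frac{4\Delta}{\eta K}+\frac{4\eta M\sigma^2}p+C'\eta^2 .
\]
The theorem follows from $\Emax_k\le2\|g\|^2+2M^2\varrho^2$ and \eqref{eq:cons}.
\end{proof}

\end{document}
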